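# Path Coding Penalties and Network Flows: A Short Proof by Counting

Claude

*Autonomous unpublished manuscript*

## Abstract

Mairal and Yu showed that two structured sparsity penalties, defined by covering a vector with paths of a directed acyclic graph, can be computed in polynomial time, and so can their proximal operators. Their proof is a reduction to network flows. It imports an integrality theorem, a strongly polynomial algorithm for linear costs, and a separate approximation algorithm for quadratic costs. We give a short proof that imports none of these. One cycle canceling procedure treats all four problems, and the pigeonhole principle bounds its number of steps. No variable fixing, proximity estimate or error analysis is needed. All four problems, including the quadratic one, are solved exactly in strongly polynomial time.

**Keywords:** graph sparsity, proximal operators, network flow optimization, strongly polynomial algorithms

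## 1. Introduction

When the features of a learning problem are the vertices of a graph, one often wants an estimate that is both sparse and well connected. A common approach is to solve

$$\min_{w\in\mathbb R^p}\,[L(w)+\lambda\Omega(w)],$$

where $L$ is a loss and $\Omega$ charges for the groups of variables needed to cover $w$ (Jacob et al., 2009; Huang et al., 2011). Such covering problems are hard in general. Mairal and Yu (2013) take as groups all paths of a directed acyclic graph (DAG), and obtain a non-convex penalty $\varphi$ and a convex penalty $\psi$. Their main theorem, stated as four propositions in their Sections 3.2 and 3.3, is that both penalties and both proximal operators are given by flow problems solvable in polynomial time.

The reduction to flows is brief, and we keep it. The difficulty lies in the results it calls upon. Besides flow decomposition, these are the integrality theorem for minimum cost flows, a conversion of piecewise linear costs to linear ones, a strongly polynomial solver for linear costs (see Ahuja et al., 1993), and an approximate solver for convex costs (see Hochbaum, 2007).

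The classical proofs of strong polynomiality for flows fall into two families. The first uses *variable fixing* (Tardos, 1985; Goldberg and Tarjan, 1989; Orlin, 1993): one lemma shows that the status of certain arcs can no longer change, and another shows that new such arcs keep appearing. The second replaces the input by small integers using simultaneous Diophantine approximation (Frank and Tardos, 1987). The shortest complete route to the theorem that we know in the literature goes through Goldberg and Tarjan (1989) and Karzanov and McCormick (1997). It needs a geometric convergence lemma, both fixing lemmas, and a separate termination analysis for quadratic costs. This suggests a question: *does geometric convergence already force termination?*

We show that it does, with two observations. First, a round of cycle canceling shrinks a measure of non-optimality by a fixed factor. Second, this measure is a combination of the input numbers with small coefficients; for quadratic costs, we first move to a vertex of a polyhedron to obtain such a combination. A halving sequence of $q$ such combinations has $2^q$ distinct subset sums, and there is no room for that many unless $q$ is small.

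Both ingredients have a history. Our round is the canceling step of Goldberg and Tarjan (1989), extended to convex costs by Karzanov and McCormick (1997). That cycle canceling preserves integrality goes back to Klein (1967). The bound on halving sequences is due to Goemans and is used to analyze Newton's method in fractional optimization (Radzik, 1998; see also Dadush et al., 2020). We prove it by the classical counting argument for distinct subset sums (Erdős, 1956). Moving to a vertex is a standard step in linear programming. Strong polynomiality of quadratic flows was proved by Végh (2016), for more general costs and with a much longer argument; see also Granot and Skorin-Kapov (1990) and Cui et al. (2026).

Our contribution is to let Goemans' bound replace both the fixing lemmas and the error analysis, a use we have not found in the literature. The resulting proof relies only on shortest paths, convex functions of one variable, and elementary linear algebra. It does not aim at the best running time, and we do not revisit the auxiliary results of Mairal and Yu on dual norms and active sets.

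Section 2 presents two elementary tools. Section 3 states the results and the algorithm, and Section 4 concludes. All proofs are in Appendix B.

## 2. Preliminaries

We need one fact about flows and one about decreasing sequences.

### 2.1 Network Flows on a DAG

Let $G=(V,E)$ be a DAG with $V=\{1,\dots,p\}$, and let $\mathcal G_p$ be its set of paths, single vertices included. Add a source $s$, a sink $t$, and arcs $(s,j)$ and $(j,t)$ for all $j\in V$. Call the resulting graph $G'$ and its arc set $E'$.

A *flow* is a vector $f\in\mathbb R_+^{E'}$ whose inflow equals its outflow at every $j\in V$. We write $s_j(f)$ for this common value and $\mathcal F$ for the set of flows.

**Lemma 1 (Flows Are Sums of Paths.)**
*Every flow $f$ is obtained by sending amounts $x_g\ge0$ along the paths $(s,g,t)$, $g\in\mathcal G_p$. If $f$ is integer, $x$ can be chosen integer.*

### 2.2 Geometrically Decreasing Sequences

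Fix a vector $d\in\mathbb R^m$, with $m\geq 2$, and a positive integer $D$.

**Definition 2 (Height.)**
*A real number has height at most $D$ if it equals $y^\top d/k$ for some $y\in\mathbb Z^m$ with $\|y\|_\infty\le D$ and some $k\in\{1,\dots,D\}$.*

**Lemma 3 (Goemans' Bound.)**
*Let $\alpha_1,\dots,\alpha_q$ be positive numbers of height at most $D$, with $\alpha_{i+1}\le\alpha_i/(2D)$ for all $i<q$. Then $2^q\le(2qD+1)^m$, and hence $q=O(m\log(mD))$.*

The bound does not depend on $d$. This is the source of strong polynomiality below.

## 3. Computing with Path Coding Penalties

We recall the penalties, state the theorem as Propositions 4 and 5, and then give the algorithm behind both.

### 3.1 Path Coding Penalties

Each arc $e\in E'$ has a real cost $c_e$. The weight $\eta_g$ of a path $g$ is the total cost of $(s,g,t)$. As in Mairal and Yu (2013), the weights $\eta_g$ are non-negative, while individual costs may have either sign. Let $N$ be the vertex-path incidence matrix. The penalties are

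$$\varphi(w)=\min_{x\in\{0,1\}^{\mathcal G_p}}\{\eta^\top x:\ (Nx)_j\ge1\text{ whenever }w_j\ne0\},$$

$$\psi(w)=\min_{x\in\mathbb R_+^{\mathcal G_p}}\{\eta^\top x:\ (Nx)_j\ge|w_j|\text{ for all }j\}.$$

We write $\operatorname{Prox}_\Omega(u)$ for the set of minimizers of $\frac12\|u-w\|_2^2+\Omega(w)$. A factor $\lambda\ge0$ in front of the penalty can be absorbed into $c$.

### 3.2 Flow Definitions of the Penalties and Their Proximal Operators

All four flow problems have the form

$$\min_{f\in\mathcal F}\Big[c^\top f+\sum_{j=1}^p h_j(s_j(f))\Big].\tag{1}$$

With $z_+=\max(z,0)$, the convex functions $h_j$ are as follows.

| Case | Target | $h_j(z)$ for $z\ge0$ |
|---|---|---|
| (a) | $\varphi(w)$ | $+\infty$ if $w_j\ne0$ and $z<1$; otherwise $0$ |
| (b) | $\psi(w)$ | $+\infty$ if $z<\lvert w_j\rvert$; otherwise $0$ |
| (c) | $\operatorname{Prox}_\varphi(u)$ | $\frac12u_j^2(1-z)_+$ |
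| (d) | $\operatorname{Prox}_\psi(u)$ | $\frac12(\lvert u_j\rvert-z)_+^2$ |

An algorithm is *strongly polynomial* if it uses a number of arithmetic operations and comparisons polynomial in $p$ and $|E|$, and keeps all numbers of polynomial size on rational input.

**Proposition 4 (Computing $\varphi$ and $\psi$.)**
*For every $w\in\mathbb R^p$, the value of (1) is $\varphi(w)$ in case (a) and $\psi(w)$ in case (b). Both can be computed in strongly polynomial time.*

**Proposition 5 (Computing the Proximal Operators.)**
*Let $u\in\mathbb R^p$.*

- *In case (c), problem (1) has an integer minimizer. For any such $f^\star$, set $w_j^\star=u_j$ if $s_j(f^\star)>0$ and $w_j^\star=0$ otherwise. Then $w^\star\in\operatorname{Prox}_\varphi(u)$.*
- *In case (d), problem (1) has a minimizer. For any such $f^\star$, set $w_j^\star=\operatorname{sign}(u_j)\min(|u_j|,s_j(f^\star))$. Then $\operatorname{Prox}_\psi(u)=\{w^\star\}$.*

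*In both cases, such a flow can be computed exactly in strongly polynomial time.*

Proposition 5 differs from the original statements in two ways. In case (d), Mairal and Yu obtain an approximate solution in weakly polynomial time. In case (c), their proof uses integer flows but their statement omits the word "integer"; Appendix A shows that it is needed.

### 3.3 One Algorithm for the Four Flow Problems

Merge $s$ and $t$ into a root $r$. Replace each vertex $j$ by an arc, also called $j$, which carries $f_j=s_j(f)$. The resulting network is strongly connected, with $n=2p+1$ nodes and $m=|E|+3p$ arcs, and flow is conserved at every node. The objective of (1) becomes $\sum_e h_e(f_e)$, where $h_e(z)=c_ez$ for $e\in E'$. We set every $h_e$ to $+\infty$ on negative numbers, and call $f$ *feasible* if its objective is finite.

An arc $e=(v,v')$ gives two *moves*. The forward move $v\to v'$ increases $f_e$, and the backward move $v'\to v$ decreases it. At a feasible flow, the *length* $\ell_a$ of a move $a$ is its marginal cost: $h_e'(f_e+)$ forward and $-h_e'(f_e-)$ backward. Lengths are finite, except that a backward move has length $+\infty$ when $f_e$ is at its lower bound.

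We measure non-optimality by

$$\varepsilon(f)=\min\{\varepsilon\ge0:\ \text{every simple cycle of moves has mean length at least }-\varepsilon\}.$$

The lengths $\ell_a+\varepsilon(f)$ admit no negative cycle, so the corresponding distances $\pi_v$ from $r$ are finite, with $\pi_r=0$. By the triangle inequality, every move $a:v\to v'$ satisfies

$$\ell_a+\pi_v-\pi_{v'}\ \ge\ -\varepsilon(f).\tag{2}$$

The left side is the *reduced length* of $a$, and we call $a$ *negative* when it is below zero. Around a cycle, lengths and reduced lengths have the same sum.

> **A round.** Compute $\varepsilon(f)$ and $\pi$, and keep $\pi$ fixed. While some simple cycle consists entirely of negative moves, push flow around it until one of its moves stops being negative.

**Lemma 6 (Effect of a Round.)**
*Let $f$ be feasible. If $\varepsilon(f)=0$, then $f$ is optimal. A round takes $O(n^2m)$ operations and produces a feasible $f'$ with $\varepsilon(f')\le(1-1/n)\,\varepsilon(f)$. In cases (a) and (c), $f'$ is integer if $f$ is.*

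We measure heights with respect to the following vector $d$. On $E'$, let $d_e=c_e$. On the arc $j$, let $d_j$ be $0$ in cases (a) and (b), $u_j^2/2$ in case (c), and $|u_j|$ in case (d).

In cases (a)–(c), every finite length is $0$ or $\pm d_e$. Since a simple cycle has at most $n$ moves, $\varepsilon(f)$ *always has height at most $n$*. In case (d), lengths also involve the flow, and we add one step.

**Lemma 7 (Moving to a Vertex.)**
*In case (d), given a flow $f$, polynomially many operations produce a flow $f'$ and a number $\alpha$ of height at most $(m+n+1)!$ such that $\varepsilon(f')\le\alpha\le\varepsilon(f)$.*

Set $D=n$ in cases (a)–(c) and $D=(m+n+1)!$ in case (d).

> **Algorithm 1** Solving Problem (1).
>
> 1. Along each path $(s,j,t)$, send the least amount $z\ge0$ with $h_j(z)<\infty$.
> 2. In case (d) only, replace $f$ by the flow given by Lemma 7.
> 3. If $\varepsilon(f)=0$, return $f$.
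> 4. Perform $\lceil n\ln(2D)\rceil$ rounds and go to step 2.

**Proposition 8 (Correctness and Complexity of Algorithm 1.)**
*Algorithm 1 returns a minimizer of (1) in strongly polynomial time. The minimizer is integer in cases (a) and (c).*

## 4. Conclusion

The tractability of path coding penalties follows from one contraction and one count. The algorithm supplies existence and integrality, and it handles piecewise linear and quadratic costs directly. Its analysis never compares the current flow with an optimal one, and never identifies an arc whose status is final. It stops because its measure of non-optimality runs out of available scales.

## Appendix A. Fractional Minimizers in Case (c)

Take $V=\{1,2,3\}$, $E=\{(1,2),(1,3)\}$ and $u=(4,2,2)$. Let the arcs leaving $s$ cost $2$ and all others cost $1$, so that $\eta_g=2+|g|$. The proximal problem for $\varphi$ has value $6$, attained with the supports $\{1,2\}$ and $\{1,3\}$.

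The unit flows along $(1,2)$ and $(1,3)$ both minimize (1), and so does their average. The average passes through all three vertices, so thresholding it would give $w=u$. This vector has proximal objective $7$ and is not optimal.

## Appendix B. Proofs of the Lemmas and Propositions

We give the proofs in the order in which they depend on one another.

### B.1 Proof of Lemma 1

If $f\ne0$, extend an arc of positive flow in both directions along arcs of positive flow. By conservation and acyclicity, this yields a path from $s$ to $t$. Subtract the smallest flow value on this path from all its arcs. This empties an arc and preserves integrality, so we conclude by induction. ∎

### B.2 Proof of Lemma 3

Write $\alpha_i=\beta_i/k_i$ with $\beta_i=y_i^\top d$, as in Definition 2. Then

$$0<\beta_{i+1}\le D\alpha_{i+1}\le\alpha_i/2\le\beta_i/2.$$

Each $\beta_i$ thus exceeds the sum of all later ones, so the $2^q$ subset sums of the $\beta_i$ are distinct. Each is of the form $y^\top d$ with $y\in\{-qD,\dots,qD\}^m$, and there are only $(2qD+1)^m$ such vectors. ∎

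### B.3 Proof of Lemma 6

**Optimality.** Suppose $\varepsilon(f)=0$. For each arc $e=(v,v')$, inequality (2) for its two moves says that $f_e$ minimizes the convex function $z\mapsto h_e(z)+(\pi_v-\pi_{v'})z$. By conservation, the added linear terms sum to zero on every flow. Hence $f$ is optimal.

**One push.** By convexity, the two moves of an arc have lengths of non-negative sum, so at most one of them is negative. Also by convexity, the length $\ell(\tau)$ of a move after pushing $\tau$ along it is non-decreasing and right-continuous in $\tau$. For $\tau>0$, the opposite move has length $-\ell(\tau-)$.

Every push stops. If the cycle has a backward move, that move reaches length $+\infty$ at its lower bound, which also keeps the flow feasible. Otherwise, since $G$ is acyclic, the cycle is a path $g$ closed at the root. Every $h_j$ is eventually zero, so the total length of the cycle is $\eta_g\ge0$ for large $\tau$.

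By right-continuity there is a first stopping amount $\tau>0$. Before it, all moves of the cycle are negative, so their opposites are non-negative at $\tau$. No other move gets shorter. Thus a push creates no negative move, removes at least one, and keeps all reduced lengths at least $-\varepsilon(f)$, where $f$ is the flow at the start of the round.

In cases (a) and (c), $\ell(\tau)$ is a step function that jumps only when the arc's flow reaches $0$ or $1$. So $\tau$ is an integer whenever the current flow is.

**Contraction.** The round ends after at most $m$ pushes. Every simple cycle, with $k\le n$ moves, then contains a non-negative move. Its mean length is therefore at least

$$-\frac{k-1}{k}\,\varepsilon(f)\ \ge\ -\Big(1-\frac1n\Big)\varepsilon(f).$$

**Cost.** A push takes $O(m)$ operations, including the search for a cycle, and $m\le n^2$. Dynamic programming gives, in $O(n^2m)$ operations, the least length $W_k(v,v')$ of a walk of $k$ moves from $v$ to $v'$, for all $v,v'$ and $k\le n$. Since closed walks split into simple cycles,

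$$\varepsilon(f)=\max_{v,\ 1\le k\le n}\big(-W_k(v,v)/k\big)_+,\qquad \pi_v=\min_{0\le k<n}\big[W_k(r,v)+k\,\varepsilon(f)\big].$$

∎

### B.4 Proof of Lemma 7

Consider the flows $f'$ that vanish wherever $f$ does, and satisfy $f'_j\le|u_j|$ if $f_j\le|u_j|$ and $f'_j\ge|u_j|$ otherwise. On these flows, the derivative of each $h_e$ has a single affine expression: $c_e$, $f'_j-|u_j|$, or $0$. For a move $a$ of finite length at $f$, let $\lambda_a(f')$ be this expression, negated if $a$ is backward. The length of $a$ at $f'$ is $\lambda_a(f')$ or $+\infty$, and all other moves keep length $+\infty$.

Let $Q$ be the polyhedron of triples $(f',\pi',\alpha)$, in $M=m+n+1$ variables, where $f'$ is such a flow, $\pi'_r=0$, $\alpha\ge0$, and

$$\lambda_a(f')+\pi'_v-\pi'_{v'}\ge-\alpha\quad\text{for every move }a:v\to v'\text{ of finite length at }f.$$

By (2), $Q$ contains $(f,\pi,\varepsilon(f))$. Summing around cycles gives $\varepsilon(f')\le\alpha$ throughout $Q$. Moreover, $Q$ contains no line. Along a line, the non-negative coordinates $f'$ and $\alpha$ would be constant, and the constraints of the forward moves would then bound $\pi'$, by strong connectivity.

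Start at $(f,\pi,\varepsilon(f))$. While the tight constraints have rank less than $M$, use Gaussian elimination to find a line through the current point on which they stay tight. One of its two directions meets a new constraint without increasing $\alpha$, because $\alpha\ge0$ and $Q$ contains no line. Move to the first such constraint. The rank increases, so we reach a vertex in at most $M$ steps.

This vertex solves a nonsingular $M\times M$ system with coefficients in $\{0,\pm1\}$, in which each right side is $0$ or some $\pm d_e$. A determinant has $M!$ terms, so by Cramer's rule $\alpha$ has height at most $M!$. ∎

### B.5 Proof of Proposition 8

**Correctness.** The initial flow is feasible, and it is integer in cases (a) and (c). These properties persist, and the returned flow is optimal, by Lemmas 6 and 7.

**Convergence and complexity.** At the $i$-th visit to step 3, let $\alpha_i$ be $\varepsilon(f)$ in cases (a)–(c), and the number just produced by Lemma 7 in case (d). Then $\alpha_i\ge\varepsilon(f)$, and $\alpha_i$ has height at most $D$. If the algorithm continues, then $\alpha_i>0$ and

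$$\alpha_{i+1}\le(1-1/n)^{\lceil n\ln(2D)\rceil}\alpha_i\le\frac{\alpha_i}{2D}.$$

By Lemma 3, step 4 is executed $O(m\log(mD))$ times. Since $\log D=O(m\log m)$, the total number of operations is polynomial.

Finally, each update of $f$, $\pi$, $\varepsilon$ or $\alpha$ is a linear function of the current values, of $d$, and of the breakpoints of the $h_j$. Its coefficients are rational numbers of size polynomial in $m$: they come from counts of moves along walks, or from elimination on a $\{0,\pm1\}$ matrix. Composing polynomially many such updates keeps all numbers of polynomial size. ∎

### B.6 Proofs of Propositions 4 and 5

We follow the reduction of Mairal and Yu (2013). If $f$ sends $x_g$ along each path $g$, then $c^\top f=\eta^\top x$ and $s_j(f)=(Nx)_j$. In the definition of $\varphi$ we may allow all non-negative integer vectors $x$, because replacing $x_g$ by $\min(x_g,1)$ preserves the cover and does not increase its cost. Lemma 1 therefore gives

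$$\varphi(w)=\min\{c^\top f:\ f\in\mathcal F\text{ integer},\ s_j(f)\ge1\text{ whenever }w_j\ne0\},\tag{3}$$

$$\psi(w)=\min\{c^\top f:\ f\in\mathcal F,\ s_j(f)\ge|w_j|\text{ for all }j\}.\tag{4}$$

Proposition 8 lets us drop the word "integer" from (3), and it computes both minima. This proves Proposition 4.

Now substitute (3) or (4) into $\frac12\|u-w\|_2^2+\Omega(w)$, and minimize over $w$ with $f$ fixed.

- In (3), the constraint is that $w_j=0$ when $s_j(f)=0$. The best $w$ agrees with $u$ on all other coordinates. Since $s_j(f)$ is an integer, coordinate $j$ contributes $\frac12u_j^2(1-s_j(f))_+$.
- In (4), the best $w_j$ is $u_j$ clipped to $[-s_j(f),s_j(f)]$, and it contributes $\frac12(|u_j|-s_j(f))_+^2$.

What remains is the objective of (1), over integer flows in case (c) and over all flows in case (d). So the pair $(w^\star,f^\star)$ of Proposition 5 is a joint minimizer, and $w^\star$ solves the proximal problem. For $\psi$, this solution is unique by strict convexity. Proposition 8 provides the required flow $f^\star$ in strongly polynomial time. ∎
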